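# A Short Proof of the Spectral Moment Formula for Random Graphs with Given Expected Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Preciado and Rahimian showed that, under growth conditions on the expected degrees, the empirical spectral distribution of the normalized adjacency matrix of a Chung-Lu random graph converges almost surely, and they gave a closed formula for the moments of the limit. We give a short proof of their theorem. Adding one edge to the graph yields a recursion for degree-weighted traces of the resolvent, and inverting one power series solves it. The matrix is never centered, and no walks or trees are counted. We use only a subset of the original hypotheses: the edge probabilities tend to zero uniformly, the average expected degree diverges, the largest expected degree stays within a constant factor of the average, and the normalized power-sums of the expected degrees converge.

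## 1 INTRODUCTION

The degrees of a network are among its easiest features to measure, while its eigenvalues govern many of the processes that run on it. The Chung-Lu model [2] is a natural setting in which to relate the two, since its edges are independent and its expected degrees can be prescribed. For sparse graphs of this kind, under growth conditions recalled in Section 2.1, Preciado and Rahimian [1, Theorem 2] expressed every moment of the limiting eigenvalue distribution as an explicit polynomial in the normalized power-sums of the expected degrees.

Their proof uses the method of moments. It compares the adjacency matrix with its centered version, expands traces into closed walks, and discards the walks that do not traverse a tree. It then invokes concentration theorems and an enumeration of ordered trees by degree distribution. The purpose of this paper is to reach the same conclusion with much less work.

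### 1.1 Main Contributions

We prove the theorem of [1] in full, from a subset of its assumptions. The contribution is the proof, and its economy comes from two observations.

First, if $\mathbf a$ is a Bernoulli variable with mean $p$, then $\mathbb E\{\mathbf a f(\mathbf a)\}=pf(1)$. Applied to the resolvent of the *uncentered* adjacency matrix, this exact identity reduces the main computation to the effect of adding one edge. A single inequality, (6) below, controls that effect.

Second, the resulting recursion reduces to an equation $t/\phi(t)=z^{-2}$, where $\phi$ is the generating function of the power-sums. The local inverse of $t/\phi(t)$ shows that the limit is unique, and the Taylor coefficients of its square are the moments. No separate stability analysis or enumeration is needed.

Section 2 fixes the model and reviews earlier proofs, including the ideas that we borrow. Section 3 states the theorem and outlines the argument, and Section 4 gives our conclusions. The complete proof is in Section 5.

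## 2 BACKGROUND & MOTIVATION

### 2.1 Chung-Lu Random Graph Model

We keep the notation of [1], with random quantities in boldface. For each $n$, let $w_1^{(n)},\dots,w_n^{(n)}$ be non-negative numbers, not all zero, and put
$$\rho_n=\Big(\sum_{i=1}^n w_i^{(n)}\Big)^{-1},\qquad \hat w_n=\max_i w_i^{(n)} .$$
Let $\mathbf a_{ij}=\mathbf a_{ji}$, for $1\le i\le j\le n$, be independent Bernoulli variables with means $p_{ij}=\rho_nw_i^{(n)}w_j^{(n)}$. These indicate the edges of the graph, self-loops included. The normalized adjacency matrix is $\mathbf A_n=\sqrt{n\rho_n}\,[\mathbf a_{ij}]$. Its empirical spectral distribution $\mathbf F_n$ gives mass $1/n$ to each eigenvalue, counted with multiplicity. We identify distributions with the corresponding measures, and we assume the following.

**A1 (Sparsity):** $\rho_n\hat w_n^2<1$ for all $n$, and $\rho_n\hat w_n^2\to0$.

**A2 (Convergent power-sums):** $\Lambda_k=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\big(n\rho_nw_i^{(n)}\big)^k$ exists for each $k\ge1$.

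**A3′ (Degree growth):** $n\rho_n\to0$ and $n\rho_n\hat w_n=O(1)$.

Assumptions A1 and A2 are those of [1], and A3′ consists of parts *(iii)* and *(iv)* of Assumption A3 there. We do not use its other four parts, namely $\hat w_n/\min_i w_i^{(n)}=O(\log n)$, $n\rho_n\hat w_n^2\to\infty$, $\hat w_n=O(\log n)$, and $\rho_n\sum_i(w_i^{(n)})^2=o(n/\log n)$.

### 2.2 Earlier Work on the Limiting Spectrum

Nadakuditi and Newman [3] described the limit as the free multiplicative convolution of the degree distribution with the semicircle law, without specifying precise conditions for convergence. Up to scaling, their Equations (55) and (58) are our equations (7). Chakrabarty, Hazra, den Hollander and Sfragara [4, Theorem 1.4] proved convergence in probability to this convolution for bounded weights, by centering the matrix and comparing it with a Gaussian one. Dembo, Lubetzky and Zhang [5] obtained the same limit for the configuration model with diverging average degree.

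The shortest earlier route to the full theorem that we know goes through Zhu's result on Wigner-type matrices [6, Theorem 3.2]. Its proof classifies closed walks, matches the dominant ones with ordered trees, and obtains almost sure convergence by estimating a sum over quadruples of walks. To deduce the theorem of [1], one must also center the matrix and count ordered trees by degree distribution. This route works under A1, A2 and A3′ as well, so we claim no novelty for the weaker hypotheses.

Our ingredients have the following precedents.

- Deriving an equation for the expected resolvent by integration by parts is the method of Khorunzhy, Khoruzhenko and Pastur [7], applied to centered dilute matrices by Ayadi and Khorunzhiy [8]. These are the closest arguments to ours. We replace their cumulant expansion by the Bernoulli identity above, which is familiar from the Chen-Stein method [9].
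- Expansions of the resolvent of an uncentered adjacency matrix under local changes appear in work on much finer spectral questions: for edge switchings in [10], and for edge insertions in the Bernoulli flow of Henheik and Knowles [11].
- Lemma 2 is the standard combination of a rank bound with bounded differences; see Guntuboyina and Leeb [12].
- The contour integral in Lemma 3 is the classical proof of Lagrange inversion, whose connection with tree enumeration is well known [13, Chapter 5].

## 3 MAIN RESULT

Since A3 implies A3′, the following statement contains [1, Theorem 2].

---

***Theorem 1 (Limiting Spectral Distribution of $\mathbf A_n$).*** Assume A1, A2 and A3′. There is a deterministic, compactly supported probability distribution $F$ such that, almost surely, $\mathbf F_n\to F$ weakly. Its moments $m_k=\int\lambda^k\,dF(\lambda)$ are $m_0=1$, $m_k=0$ for odd $k$, and
$$m_{2s}=\sum_{\overline r\in\mathcal R_s}\frac{2}{s+1}\binom{s+1}{r_1,\dots,r_s}\Lambda_1^{r_1}\cdots\Lambda_s^{r_s}\qquad(s\ge1),\tag{1}$$
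where $\mathcal R_s$ is the set of non-negative integer vectors $\overline r=(r_1,\dots,r_s)$ with $\sum_jr_j=s+1$ and $\sum_jjr_j=2s$. No other distribution has these moments.

---

### 3.1 Proof Outline

Let $x_i=n\rho_nw_i^{(n)}$ be the expected degree of node $i$ divided by the average expected degree. For $\operatorname{Im}z\ge1$ and $k\geq 0$, define
$$\mathbf G=(zI-\mathbf A_n)^{-1},\qquad \mathbf g_k=\frac1n\sum_{i=1}^nx_i^k\,\mathbf G_{ii},\tag{2}$$
with the conventions $x_i^0=1$ and $\Lambda_0=1$. Then $\mathbf g_0=\int(z-\lambda)^{-1}d\mathbf F_n(\lambda)$ is the Stieltjes transform of $\mathbf F_n$.

Lemma 1 shows that $z\,\mathbb E\{\mathbf g_k\}=\Lambda_k+\mathbb E\{\mathbf g_1\mathbf g_{k+1}\}+o(1)$. Lemma 2 shows that each $\mathbf g_k$ is asymptotically deterministic. Lemma 3 solves the recursion for large $\operatorname{Im}z$ and finds that $\mathbb E\{\mathbf g_0\}\to\sum_km_kz^{-k-1}$. The theorem then follows by Stieltjes inversion. The bound $\|\mathbf G\|\le1$ holds however large the top eigenvalue is, so that eigenvalue needs no separate treatment.

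### 3.2 The Case of Erdős-Rényi Random Graphs

Take $w_i^{(n)}=np_n$ with $0<p_n<1$. The assumptions become $p_n\to0$ and $np_n\to\infty$, and every $\Lambda_k$ equals one. Write $[t^j]$ for the coefficient of $t^j$. By the multinomial theorem, (1) reads
$$m_{2s}=\frac2{s+1}[t^{2s}]\Big(\frac t{1-t}\Big)^{s+1}=\frac2{s+1}\binom{2s-1}{s-1}=\frac1{s+1}\binom{2s}s .$$
These are the Catalan numbers, so $F$ is the semicircle law on $[-2,2]$, as expected.

## 4 CONCLUSIONS

Under A1, A2 and A3′, the theorem of Preciado and Rahimian follows from a one-edge perturbation of the resolvent, the bounded differences inequality, and the inversion of a power series. The proof also shows where the main hypotheses act. The error in Lemma 1 vanishes because the edge probabilities are small and the average degree is large. The moments of $F$ are read from its Stieltjes transform, so convergence of the empirical moments, an intermediate step in [1], is neither used nor asserted.

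## 5 PROOF OF MAIN RESULT

Besides elementary analysis and probability, we use three textbook facts.

- *Bounded differences* [14]. Suppose that a real function $\mathbf f$ of $n$ independent random vectors changes by at most $c$ when any one of them is changed. Then $\mathbb P\{|\mathbf f-\mathbb E\{\mathbf f\}|\ge\delta\}\le2e^{-2\delta^2/(nc^2)}$ for every $\delta>0$.
- *Helly's theorem* [15, Section 25]. Every sequence of probability measures on $\mathbb R$ has a subsequence that converges vaguely (that is, against continuous functions vanishing at infinity) to a measure of mass at most one. If that mass is one, the convergence is weak.
- *Stieltjes inversion* [16, Section 2.4]. If $\mu$ is a finite measure, $S_\mu(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$, and $a<b$ are not atoms of $\mu$, then $\mu((a,b))=-\frac1\pi\lim_{\eta\downarrow0}\int_a^b\operatorname{Im}S_\mu(u+\mathrm i\eta)\,du$.

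Put $\varepsilon=\sqrt{n\rho_n}$ and $\hat p=\max_{i,j}p_{ij}=\rho_n\hat w_n^2$. Both tend to zero, and we take $n$ large enough that $\varepsilon\le1$. By A3′, there is a constant $K$ with $0\le x_i\le K$ for all $i$ and $n$. The $x_i$ have average one, so $\Lambda_1=1$ and
$$\varepsilon^2p_{ij}=\frac{x_ix_j}n,\qquad\sum_j\varepsilon^2p_{ij}=x_i\le K.\tag{3}$$

The matrix $\mathbf G$ in (2) is symmetric, and its operator norm satisfies $\|\mathbf G\|\le1/\operatorname{Im}z\le1$. Hence $\sum_j|\mathbf G_{ij}|^2\le1$, $|\mathbf g_k|\le K^k$, and $|\mathbf g_1|\le1/\operatorname{Im}z$. If $\mathbf G'$ is the resolvent at $z$ of another real symmetric matrix $\mathbf A'$, then also $\|\mathbf G'\|\le 1$, and
$$\mathbf G'=\mathbf G+\mathbf G(\mathbf A'-\mathbf A_n)\mathbf G'.\tag{4}$$

### 5.1 Effect of Adding One Edge

**Lemma 1 (Recursion).** For fixed $k\ge0$ and $z$ with $\operatorname{Im}z\ge1$,
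$$z\,\mathbb E\{\mathbf g_k\}=\Lambda_k+\mathbb E\{\mathbf g_1\mathbf g_{k+1}\}+o(1).$$

*Proof:* Fix $i$. Let $\mathbf G^{+j}$ be the resolvent obtained by setting $\mathbf a_{ij}=\mathbf a_{ji}=1$ and leaving the other entries unchanged. It is independent of $\mathbf a_{ij}$, and it equals $\mathbf G$ when $\mathbf a_{ij}=1$. The $(i,i)$ entry of $z\mathbf G-I=\mathbf A_n\mathbf G$ therefore gives
$$z\,\mathbb E\{\mathbf G_{ii}\}-1=\sum_j\varepsilon\,\mathbb E\{\mathbf a_{ij}\mathbf G_{ij}\}=\sum_j\varepsilon p_{ij}\,\mathbb E\{\mathbf G^{+j}_{ij}\}.\tag{5}$$

We claim that
$$\big|\mathbf G^{+j}_{ij}-\varepsilon\,\mathbf G_{ii}\mathbf G_{jj}\big|\le2|\mathbf G_{ij}|+\varepsilon^2+\varepsilon\,\mathbf a_{ij}.\tag{6}$$
If $\mathbf a_{ij}=1$, then $\mathbf G^{+j}=\mathbf G$ and the left side is at most $|\mathbf G_{ij}|+\varepsilon$. If $\mathbf a_{ij}=0$, the new edge adds $\varepsilon B$ to $\mathbf A_n$, where $B$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Applying (4) twice,
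$$\mathbf G^{+j}=\mathbf G+\varepsilon\,\mathbf GB\mathbf G+\varepsilon^2\,\mathbf GB\mathbf GB\mathbf G^{+j}.$$
The last term has norm at most $\varepsilon^2$, since $\|B\|=1$. The entry $(\mathbf GB\mathbf G)_{ij}$ equals $\mathbf G_{ii}\mathbf G_{jj}+(\mathbf G_{ij})^2$ if $j\ne i$, and $\mathbf G_{ii}\mathbf G_{jj}$ if $j=i$. As $\varepsilon|\mathbf G_{ij}|\le1$, this proves (6).

Insert (6) into (5). By (3), the main terms add up to $\sum_j\varepsilon^2p_{ij}\mathbf G_{ii}\mathbf G_{jj}=x_i\mathbf G_{ii}\mathbf g_1$. By Cauchy-Schwarz and (3),
$$\sum_j\varepsilon p_{ij}|\mathbf G_{ij}|\le\Big(\sum_j\varepsilon^2p_{ij}^2\Big)^{1/2}\le\sqrt{K\hat p}.$$
Using (3) and $\mathbb E\{\mathbf a_{ij}\}\le\hat p$ for the other two terms of (6), we obtain
$$\big|z\,\mathbb E\{\mathbf G_{ii}\}-1-x_i\,\mathbb E\{\mathbf G_{ii}\mathbf g_1\}\big|\le2\sqrt{K\hat p}+K\varepsilon+K\hat p .$$
The right side does not depend on $i$ and tends to zero. Multiply by $x_i^k/n$, sum over $i$, and use A2. $\square$

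### 5.2 Almost Sure Limit of the Spectral Distribution

**Lemma 2 (Concentration).** For fixed $k\ge0$ and $z$ with $\operatorname{Im}z\ge1$, we have $\mathbf g_k-\mathbb E\{\mathbf g_k\}\to0$ almost surely.

*Proof:* Write $\mathbf g_k=\frac1n\operatorname{trace}(D^k\mathbf G)$ with $D=\operatorname{diag}(x_1,\dots,x_n)$. This is a function of the $n$ independent vectors $(\mathbf a_{ij})_{j\ge i}$, $1\le i\le n$. Changing the $i$-th vector affects only row $i$ and column $i$ of $\mathbf A_n$, so it is a perturbation of rank at most two. By (4), the change in $D^k\mathbf G$ has rank at most two, and its norm is at most $2K^k$. Thus $\mathbf g_k$ changes by at most $4K^k/n$.

By bounded differences, the real and imaginary parts of $\mathbf g_k$ each deviate from their means by $\delta$ or more with probability at most $2e^{-n\delta^2/(8K^{2k})}$. The Borel-Cantelli lemma completes the proof. $\square$

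From now on, $m_k$ denotes the explicit numbers listed in Theorem 1.

**Lemma 3 (Solution of the Recursion).** There is $R\ge1$ such that $H(z)=\sum_{k\ge0}m_kz^{-k-1}$ converges for $|z|>R$, and $\mathbb E\{\mathbf g_0\}\to H(z)$ whenever $\operatorname{Im}z>R$.

*Proof:* The series $\phi(t)=\sum_{k\ge1}\Lambda_kt^{k-1}$ converges for $|t|<1/K$, and $\phi(0)=1$. By the inverse function theorem, there is $\tau\in(0,1/K)$ such that, on $|t|<\tau$, the function $\phi$ has no zeros and $t\mapsto t/\phi(t)$ is injective with a holomorphic inverse $T$. Choose $R\ge1$ so large that $R^{-2}\le\tau$ and $T(\zeta)$ is defined for $|\zeta|<R^{-2}$.

Fix $z$ with $\operatorname{Im}z>R$. By a diagonal argument, every subsequence has a further subsequence along which $\mathbb E\{\mathbf g_k\}$ converges for every $k$, to a limit $\gamma_k$ with $|\gamma_k|\le K^k$. By Lemma 2 and bounded convergence, $\mathbb E\{\mathbf g_1\mathbf g_{k+1}\}\to\gamma_1\gamma_{k+1}$ along it. Put $t=\gamma_1/z$, so that $|t|\le(\operatorname{Im}z)^{-2}<\tau$. Lemma 1 becomes
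$$z\gamma_k=\Lambda_k+t\,z\gamma_{k+1}\qquad(k\ge0).$$
Iterating from $k=1$ gives $z\gamma_1=\sum_{k=1}^N\Lambda_kt^{k-1}+t^Nz\gamma_{N+1}$. The last term vanishes as $N\to\infty$, because $K|t|<1$. Together with the case $k=0$, this yields
$$z^2t=\phi(t),\qquad z\gamma_0=1+z^2t^2.\tag{7}$$
The first equation forces $t=T(z^{-2})$. Hence $\gamma_0$ does not depend on the subsequence, and
$$\mathbb E\{\mathbf g_0\}\to z^{-1}+z\,T(z^{-2})^2.\tag{8}$$

Since $T(0)=0$, we can write $T(\zeta)^2=\sum_{s\ge1}c_s\zeta^{s+1}$ for $|\zeta|<R^{-2}$. Apply Cauchy's formula to the derivative of $T^2$ on a small circle about zero, and substitute $\zeta=u/\phi(u)$:
$$(s+1)c_s=\frac1{2\pi\mathrm i}\oint\frac{2T(\zeta)T'(\zeta)}{\zeta^{s+1}}\,d\zeta=\frac1{2\pi\mathrm i}\oint\frac{2\phi(u)^{s+1}}{u^{s}}\,du=2\,[u^{2s}]\Big(\sum_{k\ge1}\Lambda_ku^k\Big)^{s+1}.$$
Only indices $k\le s$ contribute, because each of the $s+1$ factors has degree at least one. By the multinomial theorem, $c_s$ is exactly the sum in (1). The right side of (8) is therefore $z^{-1}+\sum_{s\ge1}m_{2s}z^{-2s-1}=H(z)$, and this series converges for $|z|>R$. $\square$

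*Proof of Theorem 1:* By Lemmas 2 and 3, almost surely $\mathbf g_0\to H(z)$ simultaneously for all $z$ with rational coordinates and $\operatorname{Im}z>R$. Fix such an outcome, and let $\mu$ be any vague subsequential limit of $\mathbf F_n$. Then $S_\mu=H$ at these points. By the identity theorem, $S_\mu=H$ on the connected set $\{|z|>R,\ \operatorname{Im}z>0\}$.

The function $H$ is continuous on $|z|>R$ and real at real points, so Stieltjes inversion shows that $\mu$ is supported in $[-R,R]$. Consequently $S_\mu(z)=\sum_kz^{-k-1}\int\lambda^kd\mu$ for $|z|>R$. Comparing coefficients gives $\int\lambda^kd\mu=m_k$ for all $k\ge0$. In particular, $\mu$ has mass one.

Let $\nu$ be any distribution with the same moments. For $L>R$, we have $\nu(|\lambda|>L)\le m_{2s}/L^{2s}\le(R/L)^{2s}\to0$ as $s\to\infty$. Thus $\nu$ is also supported in $[-R,R]$, and $\nu=\mu$ by the Weierstrass approximation theorem.

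So $\mu$ is the unique distribution $F$ with moments $m_k$, and it depends on neither the outcome nor the subsequence. By Helly's theorem, every subsequence of $\mathbf F_n$ has a further subsequence converging weakly to $F$. Hence $\mathbf F_n\to F$ weakly. $\square$
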